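# The Limits of Node Selection in Preflow-Push and Parametric Minimum Cut Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Gusfield and Tardos [9] sped up the on-line computation of $k$ monotone parametric minimum cuts by changing the rule that selects active nodes in the Goldberg-Tarjan algorithm. Their choice, the highest label rule, makes $O(n^2\sqrt m)$ non-saturating pushes on a network with $n$ nodes and $m$ edges when $k=O(n)$. We ask how well any rule can do. We use the standard model: a push moves as much flow as possible, only active nodes are relabeled, and each node scans its edges in an order given with the input.

We construct networks with $O(n)$ edges on which, starting from exact distance labels, *every* rule makes $\Omega(n^{5/2})$ non-saturating pushes. In this model the highest label rule is therefore worst-case optimal for sparse networks with unrestricted capacities. We also show that such examples need very long capacities. For $B$-bit integer capacities and parameter values given in increasing order, we give a rule that finds all $k$ flows and cuts with $n^{o(1)}(n^2+knB)$ non-saturating pushes. For one flow in a sparse network, the best possible number of such pushes is thus $\min\{n^{5/2},\,n^2+nB\}$, up to a factor $n^{o(1)}$.

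## 1 Introduction and Background

The Goldberg-Tarjan (GT) maximum flow algorithm [8] leaves open which active node to work on next. This paper concerns how much can be gained from that choice. Since one of the results is a lower bound, we begin by fixing the model.

A *network* is a directed graph with $n$ nodes, $m$ edges, no parallel edges, a source $s$, a sink $t$, and positive capacities $c$. A *preflow* $f$ obeys the capacities and leaves a nonnegative *excess* (inflow minus outflow) at every node except $s$. A node other than $s,t$ is *active* if its excess is positive. The *residual capacity* of $(v,w)$ is $c_f(v,w)=c(v,w)-f(v,w)+f(w,v)$, where missing edges contribute zero. We call $(v,w)$ a *residual edge* if this is positive.

Integer labels $d$ are *valid* if $d(s)=n$, $d(t)=0$, and $d(v)\le d(w)+1$ on every residual edge $(v,w)$. A residual edge is *admissible* if equality holds. The algorithm starts by saturating the edges out of $s$ and choosing valid labels in $[0,2n-1]$. The largest such labels are called *exact*. They give the residual distance to $t$ for every node that can reach $t$.

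Each node $v$ has a list $I(v)$ of its neighbors, whose order is part of the input. A *step* at an active node $v$ is one of the following.

**Push.** If $v$ has an admissible edge, take the first one in $I(v)$. Send along it the smaller of the excess of $v$ and the residual capacity. The push is *non-saturating* if the edge remains residual.

**Relabel.** Otherwise set $d(v)$ to $1+\min\{d(w):c_f(v,w)>0\}$.

A *selection rule* chooses the node for each step. It may use any information and any amount of computation. The node examination of [9] is a run of steps at one node, so rules that select examinations are included.

We use the following facts from [8], which hold for every rule. The algorithm ends with a maximum flow after $O(n^2m)$ pushes, of which $O(nm)$ are saturating. Relabeling and finding first admissible edges take $O(nm)$ time in all. Labels stay valid, never decrease, and stay below $2n$. We call the total increase of the labels during an interval of time its *rise*. The rise of a whole execution is at most $2n^2$.

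### 1.1 Specializations of GT

The Max-$d$ rule always selects an active node of highest label. Cheriyan and Maheshwari [5] proved the following; see also Tunçel [13].

**Theorem 1.1** *The Max-$d$ rule makes $O(n^2\sqrt m)$ non-saturating pushes.*

They also gave worst-case networks for Max-$d$ and several other rules. Each of those networks is built against a particular rule. They leave open whether a better rule could come close to $O(nm)$ pushes, and so make dynamic trees unnecessary.

Smaller bounds are known for modified algorithms. For $B$-bit capacities, Ahuja and Orlin [1] use $O(n^2B)$ non-saturating pushes, and Ahuja, Orlin and Tarjan [2] use $O(n^2\sqrt B)$. Both may push less than the full amount. Orlin and Gong [11] add contraction and reach $O(nm\log n/\log\log n)$ time without dynamic trees. Other methods find a maximum flow in $O(nm)$ time [10], or in $m^{1+o(1)}$ time for polynomially bounded integer capacities [4]. Our results concern the GT algorithm itself and do not improve those running times.

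Section 2 gives a rule that needs only $n^{1+o(1)}$ pushes per bit and per parameter value, beyond a one-time charge of $n^{2+o(1)}$. Section 3 shows that, in the model above and from exact labels, no rule improves Theorem 1.1 when $m=O(n)$. Section 4 combines the two.

## 2 Monotone parametric flow

In a *monotone parametric network* the capacities of edges out of $s$ are nondecreasing functions of a parameter $\lambda$, those of edges into $t$ are nonincreasing, and the rest are constant. Values $\lambda_1<\dots<\lambda_k$ arrive on line.

Gallo, Grigoriadis and Tarjan [7] pass from one value to the next as follows. They saturate each edge $(s,v)$ with $d(v)<n$, reduce the flow on each edge $(v,t)$ that exceeds its new capacity, and resume the GT algorithm. They show that the labels remain valid and below $2n$. Hence the rise over all $k$ computations is at most $2n^2$. Apart from node selection and non-saturating pushes, the total work is $O(nm+kn)$ [9]. Once a flow is maximum, some label strictly between $0$ and $n$ is unused, and the nodes above it form the source side of a minimum cut.

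For Max-$d$, Gusfield and Tardos [9] bound the non-saturating pushes by $O(n^3+kn)$, and also by $O(n^2\sqrt m+n^{3/2}\sqrt{mk}+n^{3/2}k)$. Their first bound lowered the charge for a new parameter value from $n^2$ to $n$. We obtain a similar saving for each halving of the total excess.

### 2.1 First Main Result: A rule for integer capacities

**Theorem 2.1** *Suppose that all capacities at $\lambda_1<\dots<\lambda_k$ are integers below $2^B$. There is a deterministic selection rule that, for any lists and any valid initial labels, computes the $k$ maximum flows and minimum cuts on line with*
$$2^{O(\sqrt{\log n})}\,(n^2+knB)$$
*non-saturating pushes. It uses at most this many arithmetic operations, plus $O(nm\sqrt{\log n})$.*

For $k=O(n)$ and polynomially bounded capacities this is $n^{2+o(1)}$ non-saturating pushes, in place of $O(n^2\sqrt m)$.

Merging excesses saves pushes while they descend. However, a merged excess can be lifted by a few relabelings and then split again. Our rule sweeps ranges of labels recursively, and each level of the recursion limits how far its own excess may merge.

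Let $L=\lceil\sqrt{\log_2n}\,\rceil$, $b=2^L$ and $\epsilon=1/(4b)$. A *window* of depth $i$, for $0\le i\le L$, is an interval $(a,a+\ell]$ with $a$ an integer and $\ell=2b^{L-i}$. The window $W_0=(-1,2b^L-1]$ contains all labels and has length at most $2b^2n$.

Regard the excess as a collection of unit *particles*. The rule keeps a stack of calls. The call of depth $i$ has a window $W_i$, a set $X_i$ of particles, and a number $q_i$, initially zero. The windows are nested, and so are the sets. A particle is deleted from $X_i$ as soon as it reaches $s$ or $t$, or the label of its node is outside $W_i$. It is not restored if it returns. When a push splits an excess, particles of deeper sets are moved first.

The *weight* of a particle is the sum of $q_i$ over the sets $X_i$ that contain it. The weight of a node is that of its particles. A node is *heavy* if its weight is at least 1. All steps are made in the following procedure.

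**Settle.** While a heavy node exists, let $v$ be one of lowest label. If the next step at $v$ would push weight at least 1 to a node $w\ne s,t$, first make steps at $w$ until $w$ is inactive or has been relabeled. Then, unless $w$ was relabeled, make one step at $v$.

Selecting the lowest heavy node, and the potential used below, come from excess scaling [1]. Clearing the receiving node first is close to the stack method of [2].

The second procedure is **Clear**$(W,X)$, for a window $W=(a,a+\ell]$ of depth $i$. It repeats the following *pass* while $|X|$ exceeds $\epsilon^2$ times its value at the start of the call.

1. Let $\mu=|X|$, and let $N$ be $\ell$ plus the number of nodes with labels in $W$. Set $q_i=1/\mu$ and Settle. While $q_i\mu<16bN/\ell$, double $q_i$ and Settle.
2. If $i<L$, let $g=\ell/(2b)$. For $j=2b-1,\dots,1$, call Clear on the window $(a+(j-1)g,\ a+(j+1)g]$ and the particles of $X$ now in it.
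3. Set $q_i=0$.

The rule calls Clear on $W_0$ and all particles, repeatedly, until no node is active.

**Lemma 2.2** *Every node has weight less than 2 at all times. The number of non-saturating pushes is at most $8n^2+64b\sum N$, where the sum is over all passes.*

**Proof** Just before some $q_i$ is increased, all weights are below 1. Setting $q_i=1/\mu$ adds at most 1 to a weight, and doubling $q_i$ at most doubles it. So Settle starts with weights below 2.

At the start of an iteration of Settle, all nodes with labels below $d(v)$ have weight less than 1. Each push from $w$ carries weight less than 1, and these pushes go to distinct such nodes. A push from $v$ carries weight less than 1, or goes to an empty node, or goes to $s$ or $t$. Thus weights stay below 2.

Call a push *big* if it carries weight at least 1. A non-saturating push from $v$ is big. A non-saturating push from $w$ empties $w$ and is followed at once by a big push. So there are at most twice as many non-saturating pushes as big pushes.

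Let $a_i$ be the lower end of $W_i$, let $d(x)$ be the label of the node holding particle $x$, and put
$$\Phi=\sum_i q_i\sum_{x\in X_i}(d(x)-a_i).$$
This is initially zero and never negative. No push increases $\Phi$, and a big push decreases it by at least 1. Relabelings increase it by at most twice the rise, hence by at most $4n^2$. Since $N\ge\ell$, the largest $q_i$ of a pass is at most $32bN/(\ell\mu)$. So the increases of $q_i$ in that pass add at most $32bN$. $\square$

A pass *succeeds* if it ends with $|X|\le\epsilon\mu$, and otherwise it *fails*.

**Lemma 2.3** *A pass that fails has rise at least $N/(2b)$.*

**Proof** Let $\rho$ be the rise, and let $q$ be the value of $q_i$ after item 1.

If $i=L$, then $\ell=2$, so $q|X|>q\epsilon\mu\ge2N$. No node is heavy after Settle, so more than $2N$ nodes hold particles of $X$. More than $N$ of these were relabeled into $W$ during the pass. Hence $\rho>N$.

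Now let $i<L$, so that $q\mu\ge8N/g$. We claim that each particle still in $X$ at the end either was never deleted by some recursive call that received it, or was lifted a total of more than $g$ by relabelings during item 2.

Suppose some particle is of neither kind. We show that by the end of call $j$ it has had, during item 2, a label at most $a+(j-1)g$. Throughout call $j$ its label is at most $a+(j+1)g$. For $j=2b-1$ this is because it stays in $W$. For smaller $j$ it is because it has already had a label at most $a+jg$. So either it is below the window when call $j$ begins, or that call receives it and it leaves through the bottom. Taking $j=1$ shows that the particle left $W$, a contradiction.

There are at most $2b\epsilon^2\mu=\epsilon\mu/2$ particles of the first kind. By Lemma 2.2, a node holds fewer than $2/q$ particles of $X$ during item 2. So there are at most $2\rho/(qg)\le\rho\mu/(4N)$ of the second kind. Failure gives $\rho/(4N)>\epsilon/2$, as required. $\square$

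**Proof of Theorem 2.1** Define the *size* of a pass or call as the length of its window plus the number of nodes whose label lies in that window at some time during it. Let $A_i$ be the total size of the passes of depth $i$.

A failing pass has size at most $N+\rho\le3b\rho$. Passes of the same depth are disjoint in time, so the failing ones contribute at most $6bn^2$ to $A_i$.

A call has at most two successful passes. Moreover, the calls made by one pass have total size at most twice the size of that pass. Indeed, their lengths sum to at most $2\ell$. Also, a node counted in call $j$ is not counted in any call $j'\le j-2$, because labels never decrease. Therefore
$$A_{i+1}\le4A_i+6bn^2 .$$

For each parameter value the total excess starts at no more than $n2^B$, and a call on $W_0$ multiplies it by at most $\epsilon^2$. So there are $O(k(B+\log n))$ such calls, and $A_0=O(b^2nk(B+\log n)+bn^2)$. Since $4^L=b^2$, we get
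$$\sum_iA_i=O\bigl(b^4(n^2+nk(B+\log n))\bigr).$$
The bound on pushes follows from Lemma 2.2.

To implement the rule, store at each node the number of its particles in each $X_i$. A step then costs $O(L)$ extra operations. Keep all nodes in buckets by label, and do the same for heavy nodes. A pass scans its window $O(\log n)$ times and each subwindow once. In Settle, a pointer to the lowest heavy bucket starts in the window and moves down at most twice per iteration. It passes the top of the window by no more than the rise during that run of Settle. These costs are within the stated bound. $\square$

## 3 Networks that are hard for every rule

### 3.1 Second Main Result: The lower bound

**Theorem 3.1** *For all integers $K\ge2$ and $1\le T\le K^2$ there is a network, with lists $I(v)$, on which every execution of the GT algorithm from exact labels makes at least $TK^3$ non-saturating pushes. It has $O(K^2)$ nodes and edges, and integer capacities of $O(TK\log K)$ bits. In particular, taking $T=K^2$, there are networks with $O(n)$ edges on which every selection rule, started from exact labels, makes $\Omega(n^{5/2})$ such pushes.*

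The network forces one parcel of excess, the *leader*, to run a fixed program. In each *round* the leader sheds $K$ smaller parcels into $K$ disjoint paths of length $K$. All the parcels then reach one edge, whose residual capacity is slightly less than their total. The overflow becomes the next leader, and it cannot appear until every parcel has arrived. Thus no rule can combine the pushes of different rounds.

There are too few edges to give each round capacities of its own. Instead the leader writes the required residual capacities, taking them from the low-order digits of its own size.

Using residual capacities to carry a recurrence goes back to the non-terminating example of Ford and Fulkerson [6]. Backman and Huynh [3] run the Euclidean algorithm in this way. In those examples an adversary chooses the operations, whereas here the network must force them. The disjoint paths reflect the extremal case in the analysis of [5], and the steering of the leader resembles the Eulerian walkers of [12].

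### 3.2 The program

For now we allow infinite capacities. A *link* is a pair of opposite edges of infinite capacity. A *register* $R$ consists of two nodes $R^-,R^+$ and an edge $(R^-,R^+)$ of infinite capacity. Its *content* is $c_f(R^+,R^-)$.

The *core* of the network consists of a node called the *root* and two identical *copies*. Each copy has

- a node $D$, the *dump*;
- registers $M_1,\dots,M_{2K}$, registers $J_1,\dots,J_K$, and registers $S_{j,l}$ for $1\le j,l\le K$;
- $K$ *lanes*, each a path of $K$ nodes.

The copy has the following links. An arrow $v\to w$ also means that $w$ is the *outlet* of $v$.
$$M_i^-\to D,\qquad J_1^-\to J_2^-\to\dots\to J_K^-\to D,$$
$$S_{j,l}^-\to(\text{top of lane }l)\to\dots\to(\text{bottom of lane }l)\to J_1^+\to J_2^+\to\dots\to J_K^+ .$$

There are five instructions. The table gives the nodes where the leader enters and leaves each one, and the intended effect when the leader has size $z$.

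| Instruction | Enters | Leaves | Effect |
|---|---|---|---|
| load $R$ | $R^-$ | $R^+$ | the content changes from $0$ to $z$ |
| unload $R$ | $R^+$ | $R^-$ | the content, which exceeds $z$, drops by $z$ |
| drain $R$ | $R^+$ | $R^+$ | the content, which is less than $z$, is split off the leader and left at $R^-$; $R$ becomes empty |
| touch $v$ | $v$ | $v$ | $v$ is relabeled |
| wait at $v$ | $v$ | $v$ | parcels gather at $v$, and the overflow becomes the leader |

Let $G_{2j-1}=\{J_j\}$ and $G_{2j}=\{S_{j,1},\dots,S_{j,K}\}$. The program runs in stages $\tau=1,\dots,T$. Odd stages use one copy and even stages the other. A prime on a register refers to the copy not in use. Stage $\tau$ is as follows.

1. If $\tau$ is odd, touch the root. In either case, load $J_K,\dots,J_1$. Then touch the nodes of each lane from bottom to top, and load every $S_{j,l}$.
2. For $i=2K,\dots,1$: drain $M_i$, and then unload each register of $G_i$ once.
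3. For $i=1,\dots,2K$: load $M_i'$. If $i=2j-1$, drain $S_{j,1},\dots,S_{j,K}$. If $i=2j$, wait at $J_j^+$. In either case, then unload $M_i'$ exactly $K+1$ times.
4. Wait at $D$.

*Round* $j$ consists of $i=2j-1$ and $i=2j$ in item 3. An odd stage and the next even stage form a *period*.

Each stage has numbers $z_i,y_i,\beta_i$. These will be the sizes of the leader, the contents of the registers of $G_i$, and the contents of $M_i$. We define them backwards, with primes for the following stage. For stage $T+1$ set $z_0=\beta_1=\dots=\beta_{2K}=K^T$. For an earlier stage set
$$z_{2K+1}=z_0',\qquad z_i=(K+1)z_{i+1}+\beta_i'\quad(1\le i\le2K),$$
$$y_{2j-1}=z_{2j-1}-z_{2j+1},\qquad y_{2j}=(z_{2j-1}-z_{2j})/K\quad(1\le j\le K),$$
$$y_{2K+1}=0,\qquad\beta_i=y_i-y_{i+1}\quad(1\le i\le 2K),\qquad z_0=z_1+y_1 .$$

**Lemma 3.2** *In each stage $\tau\le T$ these numbers are integers. For $1\le i\le2K$ and $1\le j\le K$ they satisfy*
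$$z_i>3z_{i+1}>0,\qquad y_{2j}>z_{2j},\qquad z_{2K+1}<\beta_i\le z_0\le2(K+2)^{2K}z_0' .$$

**Proof** Assume by induction that $z_0'$ and the $\beta_i'$ are positive multiples of $K^\tau$, with $\beta_i'\le z_0'$. Then the numbers of stage $\tau$ are multiples of $K^{\tau-1}$, and $3z_{i+1}<z_i\le(K+2)z_{i+1}$. Also $y_{2j}=z_{2j}+\beta_{2j-1}'/K$.

We have $y_{2j-1}=Ky_{2j}+z_{2j}-z_{2j+1}$ and $y_{2j+1}<z_{2j+1}$. Hence both $\beta_{2j-1}$ and $\beta_{2j}$ exceed $z_{2j}-z_{2j+1}$, which exceeds $z_{2K+1}$. Finally $\beta_i\le y_1<z_1<z_0<2z_1$. $\square$

### 3.3 The network

We prescribe an *intended label* for every node at every point of the program. To *raise* a node is to increase its label by 2. The schedule repeats each period, and we extend it backwards periodically to define the labels at the start of stage 1.

**Core labels.** Define heights by $h(D)=3$, by $h(v)=h(w)+1$ if $w$ is the outlet of $v$, and by $h(R^+)=h(R^-)+1$. These conditions are consistent, and all heights are $O(K)$. A node of the copy used in stage $\tau$ is *ready* for that stage when its label is $h(v)+\tau$. It is raised to this value at the following time.

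- The dump is raised at the end of the wait at $D$ in stage $\tau-2$.
- The ends of a register are raised during its load, first $R^-$ and then $R^+$. This happens in stage $\tau-1$ for the $M_i$, and in stage $\tau$ for the others.
- A lane node is raised when it is touched in stage $\tau$.

The root starts with label 1 and is raised when touched.

The order of the program makes each outlet ready before the nodes that lead to it. The outlet is not raised again until the stage it is ready for has ended. Hence adjacent core nodes always have labels differing by 1. Moreover:

$(*)$ *When a core node is due to be raised, all its core neighbors have labels one higher than its own.*

**Wires.** Consider two cyclically consecutive instructions of the period. Suppose the first is left at $p$ and the second is entered at $q$. Let $d_p,d_q$ be the intended labels of these nodes between the two instructions. Choose the least $\alpha,\gamma\ge1$ with $d_p+\alpha-1=d_q+\gamma$. Add a *wire*, a path of links through new nodes,
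$$p,\ g_1,\dots,g_\alpha,\ u_\gamma,\dots,u_1,\ q .$$
Just before the wire is used, $g_i$ has intended label $d_p+i-2$ and $u_i$ has intended label $d_q+i$. The $g_i$ are raised when the wire is used. The $u_i$ are raised just after $q$ is raised.

Between two uses of a wire, $p$ and $q$ are each raised once. Call the wire *open* from the raising of $p$ until its use. Then $d(g_1)=d(p)-1$ while it is open, and $d(g_1)=d(p)+1$ otherwise. Similarly $d(g_\alpha)=d(u_\gamma)+1$ from the use of the wire until the $u_i$ are next raised, and $d(g_\alpha)=d(u_\gamma)-1$ otherwise.

**Source and sink.** Add a directed path $t_{T+2},\dots,t_1,t$ of infinite capacity, the *ruler*, in which $t_i$ always has label $i$. For each stage $\tau$, add an *exit edge* from its dump to $t_{\tau+2}$, with capacity $z_0-z_{2K+1}$ in the numbers of that stage.

Using the numbers of stage 1, add an edge of capacity $z_0+1$ from $s$ to the root and one of capacity 1 from the root to $t$. In the copy used in stage 1, add edges $(M_i^+,M_i^-)$ of capacity $\beta_i$. All other registers start empty.

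**The pole.** This last part makes the initial labels exact. Every core or wire node other than the root has an initial label between 2 and some $H=O(K)$. Add a path of links $\pi_1,\dots,\pi_H$, where $\pi_1$ is the root and $\pi_i$ has initial label $i$. The rest of this *pole* is raised immediately after the root.

From each other core or wire node with initial label $i$, add an edge of capacity 1 to $\pi_{i-1}$, unless one is already present. Call these edges *props*. The pole is raised first in each period, and each core or wire node is raised once per period. So when a node is due to be raised, its prop leads to a label one higher.

**Lists.** The list of a core node begins with the nodes $u_1$ of its entering wires. It continues as follows, where a leaving wire stands for its node $g_1$.

- For $R^-$: the node $R^+$, then the leaving wires in the order of the unloads that follow a load.
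- For $R^+$: the wire used after the load, then $R^-$, then the wire used after the drain or wait.
- For a lane node or the root: its leaving wire.
- For $D$: its leaving wire, then the exit edges.

Next comes the outlet, if there is one. The root has $t$ and $\pi_2$ in front of all of this.

The nodes $g_i$ and $u_\gamma$ list first their wire neighbor on the side of $q$. The other $u_i$ list $u_{i+1}$ first. For $1<i<H$, the node $\pi_i$ lists $\pi_{i+1}$ first. A ruler node lists its successor first. All remaining neighbors follow in any order, with the prop last.

The initial labels are valid, and every node other than $s$ has an admissible path to $t$, through the pole or along the ruler. So they are the exact labels. Intended labels never exceed $H+T+1<n$, so the residual edge to $s$ plays no part below.

### 3.4 Every execution follows the program

**Lemma 3.3** *Suppose that labels are as intended, the props carry no flow, and the leader meets no other excess. Then the steps at the leader's node have the following effects.*

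*(a) A leader pushed into a wire at its scheduled time reaches $q$, raising the $g_i$ on the way.*

*(b) A leader at a core node $q$ that is due to be raised raises $q$, raises the $u_i$ of every entering wire, and returns to $q$. At the root it also raises the pole. For a dump we assume that the exit edges of the current and earlier stages are saturated, and for the root that its edge to $t$ is saturated.*

*(c) Each load, unload, drain and touch has the effect in the table, provided the content satisfies the condition stated there. The leader then enters the wire to the next instruction.*

**Proof** (a) When the leader reaches $g_i$, all residual neighbors of $g_i$ have labels one higher. So $g_i$ is relabeled by 2, and it pushes the leader to the first node in its list. From $u_\gamma$ the first admissible edges lead down to $q$.

(b) All wires leaving $q$ have been used since $q$ was last raised. Together with $(*)$ and the property of props, this shows that its core, wire and pole neighbors along residual edges have labels one higher. Unsaturated exit edges lead at least as high. So $q$ is relabeled by 2.

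Each entering wire now begins with an admissible edge $(q,u_1)$. The leader takes the first of these and climbs to $u_\gamma$, raising each node as in (a). The node $u_\gamma$ is raised too, because the wire has been used since its last raising and so $g_\alpha$ is higher. The leader then descends to $q$, where $(q,u_1)$ is no longer admissible. This repeats for each entering wire. At the root the pole is treated in the same way, and first.

(c) In a touch, (b) applies, and then the leaving wire is the first admissible choice.

In a load, (b) applies at $R^-$. The first admissible edge is then $(R^-,R^+)$, and the push along it makes the content $z$. Now (b) applies at $R^+$, and the leader takes the first leaving wire. From then until the next load we have $d(R^+)=d(R^-)+1$. During that time $(R^+,R^-)$ is the first admissible edge at $R^+$ whenever the content is positive.

In an unload the whole leader crosses this edge, and takes the first open wire at $R^-$. In a drain the edge is saturated, and the rest of the leader takes the second wire at $R^+$. $\square$

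Call a node with an outlet *passive* in a stage if it is ready for that stage, none of its leaving wires is open, and, if it is some $R^+$, the register $R$ is empty. The first admissible edge of a passive node leads to its outlet. A step there moves all of its excess by a non-saturating push. Excess in the ruler likewise moves toward $t$ and affects nothing else.

**Lemma 3.4** *Every execution carries out stages $1,\dots,T$ with the intended labels. In each round it makes at least $K^2$ non-saturating pushes from lane nodes.*

**Proof** The first step must saturate the edge from the root to $t$. We show by induction that each stage begins in the following state: the leader has size $z_0$, each $M_i$ has content $\beta_i$, all other registers are empty, the exit edges of earlier stages are saturated, and there is no other excess outside the ruler. We call parcels other than the leader *strays*.

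First consider the dump. Its first admissible edge is the exit edge of the stage, until that edge is saturated. We will see that every parcel not yet at $D$ has size at least $z_{2K+1}$. So as long as any such parcel exists, $D$ has received at most $z_0-z_{2K+1}$, which is the capacity of the exit edge. Until then a step at $D$ can only push into the ruler.

*Items 1 and 2.* Item 1 puts $z_0$ in every $J_j$ and $S_{j,l}$. After $M_{2K},\dots,M_i$ have been drained, the leader has size $z_0-y_i$. The unloads therefore leave $y_i$ in each register of $G_i$, and item 2 ends with a leader of size $z_1$. The strays created have sizes $\beta_i>z_{2K+1}$. They appear at the passive nodes $M_i^-$ and can only move to $D$. By the end of item 2, all lane nodes and all nodes $J_j^-$ and $S_{j,l}^-$ are passive.

*Item 3.* Suppose round $j$ begins with a leader of size $z_{2j-1}$, with $J_1^+,\dots,J_{j-1}^+$ passive, and with no stray at a node $S_{j',l}^-$, a node $J_{j'}^+$, or a lane node. This holds for $j=1$.

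The drains create $K$ strays of size $y_{2j}$, one above each lane, and reduce the leader to $z_{2j}$. These strays can only move along outlets to $J_j^+$. They may merge on the way, but they do not split. The leader reaches $J_j^+$ through the registers $M_i'$ and the wires, and meets no stray before it arrives.

The $K+1$ parcels have total size $z_{2j-1}$, and each has size at least $z_{2j}$. So until the last one arrives, $J_j^+$ has received at most
$$z_{2j-1}-z_{2j}<y_{2j-1}.$$
The right side is the content of $J_j$ at the start of the round. During this time, then, each step at $J_j^+$ moves all its excess to $J_j^-$. After the last arrival, the next step at $J_j^+$ empties the register and leaves an excess of exactly $z_{2j-1}-y_{2j-1}=z_{2j+1}$. This is the new leader. It must take the second wire, after which $J_j^+$ is passive if $j<K$.

Each parcel sent to $J_j^-$ has size at least $z_{2j}-z_{2j+1}>z_{2K+1}$, and can only move along outlets to $D$. So the hypothesis holds for the next round. Also, a stray has crossed every lane during this round, which takes $K^2$ non-saturating pushes.

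Meanwhile each $M_i'$ is loaded with $z_i$ and unloaded $K+1$ times with $z_{i+1}$. This leaves it with content $\beta_i'>0$.

*Item 4.* Once the leader and all strays have reached $D$, steps at $D$ saturate the exit edge, if it is not yet saturated. The remaining excess is $z_{2K+1}=z_0'$, and it is the only excess outside the ruler. By Lemma 3.3(b) it raises $D$, and then it enters the leaving wire. The next stage begins in the required state.

Throughout, strays cause no relabeling, use no prop, and meet the leader only in a wait. So the hypotheses of Lemma 3.3 hold wherever it was used, however the steps are interleaved. $\square$

**Proof of Theorem 3.1** There are $TK$ rounds, so Lemma 3.4 gives $TK^3$ non-saturating pushes.

A period has $O(K^2)$ instructions, and a wire has $|d_p-d_q|+O(1)$ nodes. This number is always $O(K)$. It is $O(1)$ between consecutive nodes of a lane, between two instructions on $S$ registers, and between two unloads of the same register. Only $O(K)$ wires are of none of these types. So the wires have $O(K^2)$ nodes in all. The core, ruler, exit edges, pole and props add $O(K^2)$ nodes and edges.

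By Lemma 3.2, the finite capacities have $O(TK\log K)$ bits. Any execution has $O(n^2m)$ pushes, each moving at most the capacity of the source edge. So we may replace every infinite capacity by a suitable $O(n^2m)$ multiple of that capacity, and no such edge is ever saturated. $\square$

**Remark** The theorem covers randomized rules and rules that know a maximum flow in advance. Its proof uses the given order of the lists and the exact initial labels. It makes no claim about algorithms that start from other labels, reorder lists, push partial amounts, or relabel inactive nodes, as global relabeling does.

## 4 An Application: The Cost of Long Capacities

Consider networks with at most $n$ nodes, at most $n$ edges, and integer capacities below $2^B$. For each such network and choice of lists, take the least number of non-saturating pushes in any execution from exact labels. Let $P(n,B)$ be the largest of these numbers.

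**Theorem 4.1** *For $B\ge2$ and sufficiently large $n$,*
$$\Omega\Bigl(\min\Bigl\{n^{5/2},\ n^2+\frac{nB}{\log n}\Bigr\}\Bigr)\ \le\ P(n,B)\ \le\ \min\Bigl\{O(n^{5/2}),\ 2^{O(\sqrt{\log n})}(n^2+nB)\Bigr\}.$$

**Proof** The upper bounds are Theorems 1.1 and 2.1.

For the term $n^2$, let $p=\lfloor n/4\rfloor$. Take a path $v_1,\dots,v_p$ with edges of capacity 2 in both directions. Add $(s,v_1)$ with capacity 2, add $(v_1,t)$ with capacity 1, and add $2p$ further nodes, each with a unit edge to $t$. Initially $d(v_i)=i$.

After the first push a single unit remains, and all its moves along the path are non-saturating. It can return to $s$ only when $d(v_1)>3p$. At that time validity gives $d(v_i)>2p$ for all $i$, so the rise is at least $p^2$. Each relabeling adds at most 2 and is followed by a push. Hence there are $\Omega(n^2)$ non-saturating pushes.

This proves the lower bound for $B\le n$. For larger $B$, apply Theorem 3.1 with $K=\Theta(\sqrt n)$ and $T=\Theta(\min\{K^2,\ B/(K\log K)\})$. $\square$

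Theorem 2.1 holds at every density. So for $2\le B\le n^{3/2}$ the answer is $n^2+nB$, up to a factor $n^{o(1)}$, even with no restriction on the number of edges.

The parametric bound is also nearly best possible when $k$ and the capacities are polynomially bounded. Take a directed path whose edges have capacity $k+1$, and let its source edge have capacity $i$ at $\lambda_i$. Every rule makes $\Omega(n)$ non-saturating pushes for each value. Together with the example above, this shows that both terms of $n^2+kn$ are needed.

## References

[1] R.K. Ahuja and J.B. Orlin. A fast and simple algorithm for the maximum flow problem. *Operations Research*, 37:748–759, 1989.

[2] R.K. Ahuja, J.B. Orlin, and R.E. Tarjan. Improved time bounds for the maximum flow problem. *SIAM Journal on Computing*, 18:939–954, 1989.

[3] S. Backman and T. Huynh. Transfinite Ford-Fulkerson on a finite network. *Computability*, 7:341–347, 2018.

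[4] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *Proc. 63rd FOCS*, 2022. arXiv:2203.00671.

[5] J. Cheriyan and S.N. Maheshwari. Analysis of preflow push algorithms for maximum network flow. *SIAM Journal on Computing*, 18:1057–1086, 1989.

[6] L.R. Ford and D.R. Fulkerson. *Flows in Networks*. Princeton University Press, 1962.

[7] G. Gallo, M.D. Grigoriadis, and R.E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing*, 18:30–55, 1989.

[8] A.V. Goldberg and R.E. Tarjan. A new approach to the maximum-flow problem. *Journal of the ACM*, 35:921–940, 1988.

[9] D. Gusfield and É. Tardos. A faster parametric minimum cut algorithm. Technical Report 926, School of Operations Research and Industrial Engineering, Cornell University, 1990.

[10] J.B. Orlin. Max flows in $O(nm)$ time, or better. In *Proc. 45th STOC*, 765–774, 2013.

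[11] J.B. Orlin and X.-Y. Gong. A fast max flow algorithm. arXiv:1910.04848, 2019.

[12] V.B. Priezzhev, D. Dhar, A. Dhar, and S. Krishnamurthy. Eulerian walkers as a model of self-organized criticality. *Physical Review Letters*, 77:5079–5082, 1996.

[13] L. Tunçel. On the complexity of preflow-push algorithms for maximum-flow problems. *Algorithmica*, 11:353–359, 1994.
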